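\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Med}{Med}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{Minmax MOM and regularized ERM agree to first order\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Lipschitz and convex losses, minmax median-of-means (MOM) estimators satisfy the risk bounds of regularized empirical risk minimizers (RERM) up to large constants. We ask how far the two estimators are from each other. In dimension one they differ at first order, and the median costs a factor $\pi/2$ in variance. We show that this cost disappears in high dimension. Let $r$ be the rate of convergence, $K$ the number of blocks and $|\cO|$ the number of outliers. If $|\cO|\ll K\ll Nr^2$ and $r\ll1$, the minmax MOM estimator computed on the corrupted sample is at distance $o(r)$ from the RERM computed on the clean sample, whatever the regularization norm. This follows from a meta-theorem based on Dvoretzky's theorem. It requires a Gaussian approximation, which we check for heavy-tailed Gaussian scale mixture designs in any dimension, and for general designs with four moments in moderate dimension. As applications, we obtain the exact risk of minmax MOM Huber and logistic regression, with exponentially large probability. We also prove that the condition $|\cO|\ll K$ is necessary.
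\end{abstract}

\section{Introduction}

Regularized empirical risk minimizers (RERM) built on a Lipschitz and convex loss tolerate heavy-tailed outputs, but a single corrupted input can ruin them. Median-of-means (MOM) procedures repair this defect. The $N$ observations are split into $K$ blocks, and two predictors are compared through the median over the blocks of their difference of empirical risks. This leads to the tournaments of \cite{LM} and to the minmax MOM estimators of \cite{LL}, whose minmax form goes back to \cite{AC}. Chinot, Lecu\'e and Lerasle \cite{CLL} analysed RERM and minmax MOM side by side, for all Lipschitz and convex losses and all regularization norms. They obtained the same rate $r$ for both. They also proved that minmax MOM keeps this rate, with exponential deviations, under heavy tails and with up to order $Nr^2$ outliers.

These results control each estimator through its distance to the oracle, up to large constants. This paper asks how far the two estimators are \emph{from each other}. Dimension one suggests that they are as far apart as the rate allows: there, minmax MOM is a median of block estimators, and its variance is inflated by a factor $\pi/2$ \cite{M19}.

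Known ways of recovering sharp constants change the estimator. In \cite{M20}, the median is replaced by a smooth M-estimator, and the resulting minmax procedure is shown to be asymptotically efficient in fixed dimension and without regularization. The case of the true median is left open there. For mean estimation, sharp constants are obtained with overlapping blocks in dimension one \cite{M23} and with a dedicated procedure in very high dimension \cite{LV}, see also \cite{GHP}. To the best of our knowledge, the exact risk of the minmax MOM estimator has not been determined in a high dimensional learning problem.

The first main result is a meta-theorem showing that the estimator of \cite{CLL} needs no modification. Suppose that the empirical processes of the blocks are close to linear Gaussian processes, that the risk is locally strongly convex, and that
\[
|\cO|\ll K\ll Nr^2 .
\]
Then the distance between minmax MOM on the corrupted data and RERM on the clean data is $o(r)$. The result is non-asymptotic, and it holds for every norm and every convex constraint.

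It does not come from a uniform approximation of medians by means, which is false here. The opponent in the minmax game only has to win half of the blocks. By overfitting them, it gains an amount comparable to the stochastic part of the excess risk. We prove that this gain is smallest against a predictor that fits all blocks equally well. By Dvoretzky's theorem, the vectors of $K$ block risks that can be achieved at a given level of population risk nearly fill a Euclidean ball. On such balls the game can be solved, and its solution is the RERM. Without regularization, this is reminiscent of two classical facts: a few points in high dimension form a nearly regular simplex \cite{HMN}, and the spatial median becomes efficient as the dimension grows \cite{Brown}.

In a second part, we check the Gaussian approximation. For Gaussian scale mixture designs with four moments, such as multivariate Student vectors, it holds in any dimension $p$, including $p\gg N$. For the logistic and Huber losses, this step uses no model and no moment of the output. General designs with four moments are covered in moderate dimension.

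Finally, we derive exact risks. Minmax MOM Huber regression behaves like the proximal operator of the norm applied to a Gaussian observation of the oracle. Minmax MOM logistic regression has excess risk $p/(2N)$ to first order, and the value of the game is a robust estimate of this excess risk. In contrast, with the choice $K=7|\cO|/3$ allowed in \cite{CLL}, the outliers can multiply the squared error by more than $4.7$.

Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:main} contains the meta-theorem and Section~\ref{sec:gauss} the Gaussian approximations. Applications are given in Section~\ref{sec:app}. The proofs are gathered in Sections~\ref{sec:p1}--\ref{sec:p3}.

\section{Mathematical background and notations}\label{sec:setting}

Let $(X,Y)$ have distribution $P$, with $X\in\R^p$. We consider the linear predictors indexed by a set $T\subset\R^p$. Given a loss $\ell$, a norm $\|\cdot\|$ on $\R^p$ and $\lambda\ge0$, write
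\[
\ell_t(x,y)=\ell(\inr{x,t},y),\qquad \ell^\lambda_t=\ell_t+\lambda\|t\| .
\]
The Euclidean norm is denoted by $|\cdot|$ and its unit ball by $B_2$. The Gaussian mean width of $V\subset\R^p$ is $w(V)=\E\sup_{v\in V}\inr{g,v}$, where $g$ is standard Gaussian.

\begin{Assumption}\label{a:lip}
For every $y$, $\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\R$. The set $T$ is closed and convex, and $\E XX^\top=I_p$.
\end{Assumption}

The norm is arbitrary and the estimators below commute with linear changes of variables. Isotropy therefore only means that $|\cdot|$ stands for the $L_2$ norm, which the statistician need not know. Only differences of losses are integrated, so $Y$ needs no moment.

\begin{Assumption}\label{a:data}
The clean sample $(X_i,Y_i)_{i\le N}$ is i.i.d.\ with distribution $P$. The observed sample coincides with it outside a set $\cO$ of indices, of given cardinality. The set $\cO$ and the new values may depend on the clean sample.
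\end{Assumption}

Let $K\ge3$ be an odd divisor of $N$, and let $B_1,\dots,B_K$ be a fixed partition of the indices into blocks of size $n=N/K$. The empirical means of the clean sample are denoted by $P_N$ and $P_{B_k}$, and the block means of the observed sample by $\widetilde P_{B_k}$. The two estimators of \cite{CLL} are
\begin{gather*}
\hat t^{RERM}_\lambda\in\argmin_{t\in T}P_N\ell_t^\lambda,\\
\hat t_{K,\lambda}\in\argmin_{t\in T}S(t),\qquad S(t)=\sup_{t'\in T}\Med\big(\widetilde P_{B_k}(\ell^\lambda_t-\ell^\lambda_{t'}),\ k\le K\big).
\end{gather*}
The RERM is computed on the clean sample and serves as a benchmark.

Let $t^*$ minimize the risk on $T$ and let $t_\lambda$ minimize the regularized risk on $T$. Both are assumed to exist. The regularized excess risk and its level sets are
\[
Q(h)=P(\ell^\lambda_{t_\lambda+h}-\ell^\lambda_{t_\lambda}),\qquad H_s=\{h\in T-t_\lambda:\ Q(h)\le s\}.
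\]
The letter $c$ denotes absolute constants, and $c(\cdot)$ constants depending only on the listed parameters. Their values may vary.

\section{Minmax MOM versus regularized ERM}\label{sec:main}

\subsection{Main assumptions}

We localize with the regularized excess risk, as is done for RERM in \cite{vdGW}.

\begin{Assumption}\label{a:loc}
There are $r,A>0$ such that, with $q=r^2/A$ and $H=H_q$,
\[
H\subset rB_2\qquad\text{and}\qquad 2L\,w(H)\le q\sqrt N .
\]
\end{Assumption}

We call $D=Nr^2/(AL)^2$ the \textbf{effective dimension}. The results are most informative when $r$ is as small as this assumption allows.

\begin{Remark}\label{r:cll}
Assumption~\ref{a:loc} follows from the geometric hypotheses of \cite[Theorem 1]{CLL}. Let $\rho^*$ solve the sparsity equation, let $r_*=r(A_*,\rho^*)$ be the complexity parameter, grant the local Bernstein condition with constant $A_*$, and take $\lambda$ as in that theorem. The proof of \cite[Proposition 3]{CLL}, with $P$ in place of $P_N$, gives $P(\ell_t^\lambda-\ell^\lambda_{t^*})>r_*^2/(3A_*)$ for $t\in T$ outside $t^*+(\rho^*B\cap r_*B_2)$, where $B$ is the unit ball of $\|\cdot\|$. So this set contains $t_\lambda+H_q$ for $q=r_*^2/(3A_*)$. Hence Assumption~\ref{a:loc} holds with $r=2r_*$ and $A=12A_*$, and $|t_\lambda-t^*|\le r$. The tails of $X$ play no role in this argument.
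\end{Remark}

To pass from values of the objective to distances, we use a two-point form of the local Bernstein condition.

\begin{Assumption}\label{a:ber}
For all $h,h'\in H$, $\ Q(h)+Q(h')-2Q\big((h+h')/2\big)\ge|h-h'|^2/(2A)$.
\end{Assumption}

It holds when the Hessian of the risk is at least $2I_p/A$ on $t_\lambda+H$. The last ingredient measures how close the blocks are to a linear Gaussian model.

\begin{Definition}\label{d:delta}
A \textbf{Gaussian approximation} with covariance $\Gamma\preceq L^2I_p$ is a family of $\mathcal N(0,\Gamma)$ vectors $G_1,\dots,G_K$ such that the $K$ pairs $\big((X_i,Y_i)_{i\in B_k},G_k\big)$ are i.i.d. Its error is
\[
\Delta=\frac1q\,\E\sup_{h\in H}\frac1K\sum_{k=1}^K|R_k(h)|,\qquad
R_k(h)=(P_{B_k}-P)(\ell_{t_\lambda+h}-\ell_{t_\lambda})+\frac{\inr{G_k,h}}{\sqrt n}.
\]
\end{Definition}

The supremum is outside the sum, so no individual block has to be uniformly well approximated. Given a Gaussian approximation, let $\bar G=K^{-1/2}\sum_kG_k\sim\mathcal N(0,\Gamma)$ and
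\[
\Phi(h)=Q(h)-\frac{\inr{\bar G,h}}{\sqrt N},\qquad W(s)=\frac{w(\Gamma^{1/2}H_s)}{\sqrt N},\qquad \phi(u)=\sup_{0\le s\le q}\big(uW(s)-s\big).
\]
The function $\Phi$ is the Gaussian counterpart of the objective of the RERM. Variational quantities like $\phi(1)$ govern least squares under convex constraints \cite{Cha}.

\subsection{Main theorem}

\begin{Theorem}\label{t:main}
There are absolute constants $\eps_0,c>0$ such that the following holds. Grant Assumptions~\ref{a:lip}, \ref{a:data} and \ref{a:loc}. Let $0<\eps\le\eps_0$ satisfy
\[
|\cO|\le\eps K,\qquad K\le\eps^2D,\qquad \Delta\le\eps^2 .
\]
Let $\pi_0=3\eps^{-1}e^{-\eps^2D/2}$ and $b=\sqrt{2K/(K+1)}$.
\begin{itemize}
\item[a)] With probability at least $1-\pi_0-e^{-3\eps K/8}$, the function $S$ has a minimizer, and every minimizer satisfies $\hat t_{K,\lambda}\in t_\lambda+H$,
\[
\Phi(\hat t_{K,\lambda}-t_\lambda)\le\min_{T-t_\lambda}\Phi+c\eps q
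\quad\text{and}\quad
\big|S(\hat t_{K,\lambda})-\phi(b)+\phi(1)\big|\le c\eps q .
\]
\item[b)] With probability at least $1-\pi_0-\Delta/\eps^2$, the conclusions of a) hold and
\[
P_N\ell^\lambda_{\hat t_{K,\lambda}}\le\min_{t\in T}P_N\ell^\lambda_t+c\eps q .
\]
If Assumption~\ref{a:ber} also holds, then on the same event
\[
\big|\hat t_{K,\lambda}-\hat t^{RERM}_\lambda\big|^2\le c\,\eps\,r^2 .
\]
\end{itemize}
\end{Theorem}

For fixed $\eps$, the number of blocks, the number of outliers and the exponent in a) can all be of order $Nr^2$, as in \cite[Theorem 2]{CLL}. The probability in b) is not exponential, because that statement involves the empirical mean of possibly heavy-tailed data.

\begin{Remark}
The value of the game is about $\phi(b)-\phi(1)\ge(b-1)\phi(1)$. It would be zero with means in place of medians. The two criteria thus differ at first order, although their minimizers do not.

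Symmetry between the blocks is not enough to explain this. Take the Huber loss, $T=\R^p$, $\lambda=0$, a design with a density and $p>n(K+1)/2$. Every $t$ that interpolates a majority of the blocks has $S(t)=0$, so the minimizers of $S$ form an unbounded set.
\end{Remark}

\section{Checking the Gaussian approximation}\label{sec:gauss}

Let $\ell'$ be the right derivative of $\ell$ in its first variable, and set
\[
\xi=\ell'(\inr{X,t_\lambda},Y),\qquad
\omega_\tau=\ell'(\inr{X,t_\lambda}+\tau,Y)-\ell'(\inr{X,t_\lambda}-\tau,Y).
\]

\begin{Assumption}\label{a:smooth}
There is $M\ge1$ such that $\E[\omega_\tau\mid X]\le ML\tau$ for all $\tau>0$.
\end{Assumption}

The logistic and Huber losses have a Lipschitz derivative, so they satisfy this assumption for every $Y$. The absolute and quantile losses satisfy it when $Y$ has a bounded conditional density.

\begin{Theorem}\label{t:mix}
Grant Assumptions~\ref{a:lip}, \ref{a:data}, \ref{a:loc} and \ref{a:smooth}. Assume that $X=Ug$, where $g$ is standard Gaussian in $\R^p$ and $U$ is an independent scalar with $\E U^2=1$ and $\E U^4\le M^4$. Let $\gamma^2=\E[\xi^2U^2]$. If $r\le1$ and $K\le D$, there is a Gaussian approximation with $\Gamma=\gamma^2I_p$ and
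\[
\Delta\le c(A,L,M)\Big(r^{1/10}+(K/D)^{1/3}\Big).
\]
\end{Theorem}

The bound does not involve $p$, and $Y$ may depend on all coordinates of $X$. This is where the Lipschitz property is most useful. The multiplier $\xi$ is bounded, so after rounding it carries only a few bits of information on $g$. The exponents have not been optimized.

\begin{Theorem}\label{t:gen}
Grant Assumptions~\ref{a:lip}, \ref{a:data}, \ref{a:loc} and \ref{a:smooth}. Assume that $\E\inr{X,h}^4\le M^4|h|^4$ for all $h$, and that $\Gamma=\mathrm{Cov}(\xi X)\succeq L^2I_p/M$. If $K\le p$ and $p^3\le ND$, there is a Gaussian approximation with covariance $\Gamma$ and
\[
\Delta\le c(A,L,M)\Big((K/D)^{1/2}+\big(p^3/(ND)\big)^{1/4}\Big).
\]
\end{Theorem}

The answer to the question of the introduction follows.

\begin{Corollary}\label{c:equiv}
Consider a sequence of problems satisfying Assumptions~\ref{a:lip}--\ref{a:smooth} with fixed $A,L,M$. Suppose that the design is as in Theorem~\ref{t:mix}, or as in Theorem~\ref{t:gen} with $K\le p$ and $p^3/(ND)\to0$. If
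\[
r\to0,\qquad K/(Nr^2)\to0,\qquad|\cO|/K\to0,
\]
then $|\hat t_{K,\lambda}-\hat t^{RERM}_\lambda|/r\to0$ in probability.
\end{Corollary}

\begin{proof}
We have $\Delta\to0$ and $D\to\infty$. Apply Theorem~\ref{t:main} b) with $\eps=\max\big(|\cO|/K,(K/D)^{1/4},\Delta^{1/3}\big)$.
\end{proof}

\section{Applications}\label{sec:app}

In this section, $T=\R^p$, Assumptions~\ref{a:lip}, \ref{a:data} and \ref{a:smooth} are granted, and the design is as in Theorem~\ref{t:mix}. Without loss of generality, $Y$ depends on $(U,g)$ only through $X$.

\subsection{Preliminary results}

\begin{Assumption}\label{a:hess}
The risk is twice differentiable. Its Hessian $\cJ$ at $t^*$ satisfies $I_p/M\preceq\cJ\preceq MI_p$, and its Hessian at any $t$ is within $M|t-t^*|$ of $\cJ$ in operator norm.
\end{Assumption}

For RERM, expansions like the next one are studied in \cite{BK}. Here the expansion holds for minmax MOM, on corrupted data and with exponentially large probability.

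\begin{Theorem}\label{t:seq}
Grant Assumptions~\ref{a:loc} and \ref{a:hess}, with $|t_\lambda-t^*|\le r$. For every $\eta>0$, there is $c_0=c(\eta,A,L,M)>0$ such that the following holds when $r\le c_0$, $K\le c_0D$ and $|\cO|\le c_0K$. There is a standard Gaussian vector $G$ such that, with probability at least $1-c_0^{-1}e^{-c_0K}$, we have $|\hat t_{K,\lambda}-\tilde t|\le\eta r$, where
\begin{equation}\label{e:tilde}
\tilde t=\argmin_{t\in\R^p}\Big\{\tfrac12\inr{\cJ(t-t^*),t-t^*}-\frac{\gamma}{\sqrt N}\inr{G,t}+\lambda\|t\|\Big\}.
\end{equation}
\end{Theorem}

Without regularization, the excess risk is explicit. It can also be read from the value of the game, which is a function of the observed data.

\begin{Corollary}\label{c:unreg}
Grant Assumption~\ref{a:hess} and let $\lambda=0$. Set $\mathcal E=\gamma^2\,\mathrm{tr}(\cJ^{-1})/(2N)$. For every $\eta>0$, there is $c_0=c(\eta,L,M)>0$ such that, if $p\le c_0N$, $K\le c_0p$ and $|\cO|\le c_0K$, then with probability at least $1-c_0^{-1}e^{-c_0K}$,
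\[
\big|P(\ell_{\hat t_{K,0}}-\ell_{t^*})-\mathcal E\big|\le\frac{\eta p}N
\qquad\text{and}\qquad
\Big|\frac{K+1}{K-1}\,S(\hat t_{K,0})-\mathcal E\Big|\le\frac{\eta p}N .
\]
\end{Corollary}

\subsection{The minmax MOM Huber procedure with an arbitrary norm}\label{sec:huber}

Let $\ell$ be the Huber loss with parameter $\delta$, and let $Y=\inr{X,t^*}+\zeta$. The noise $\zeta$ is symmetric, independent of $X$, has a bounded density, and satisfies $\alpha=\mathbb P(|\zeta|\le\delta)>0$. Cauchy noise is allowed.

The Hessian of the risk is $\E[f(\inr{X,t-t^*})XX^\top]$, where $f(u)=\mathbb P(|\zeta-u|\le\delta)$ is Lipschitz. By Cauchy--Schwarz and the fourth moment condition, Assumption~\ref{a:hess} holds with $\cJ=\alpha I_p$, after enlarging $M$. Similarly, $\gamma^2=\E\min(\zeta^2,\delta^2)+O(r)$. Theorem~\ref{t:seq} reads
\[
\Big|\hat t_{K,\lambda}-\mathrm{prox}_{(\lambda/\alpha)\|\cdot\|}\Big(t^*+\frac{\gamma}{\alpha\sqrt N}\,G\Big)\Big|\le\eta r .
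\]
To first order, $\gamma^2/\alpha^2$ is the asymptotic variance of the classical Huber estimator. There is no factor $\pi/2$.

By Remark~\ref{r:cll} and the computations of \cite[Sections 6.4 and 6.5]{CLL}, this covers both regression examples of that paper. The minmax MOM Huber Group LASSO is, up to $\eta r$, block soft thresholding. Here $D$ is of order $s(p/m+\log m)$ when $s$ out of $m$ equal groups are active. The total variation estimator is, up to $\eta r$, total variation denoising, and $D$ is of order $\sqrt{sp}$ for $s$ jumps.

\subsection{The minmax MOM logistic procedure}

Let $\ell$ be the logistic loss and $\lambda=0$. Assume that $\mathbb P(Y=1\mid X)=\varsigma(\inr{X,t^*})$, where $\varsigma(u)=1/(1+e^{-u})$ and $|t^*|$ is bounded by a constant. The Hessian of the risk is $\E[\varsigma'(\inr{X,t})XX^\top]$, and it is Lipschitz as above. It is bounded below at $t^*$ because, for unit $h$,
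\[
\E\big[\inr{X,h}^2\mathbf 1\{|\inr{X,t^*}|>u\}\big]\le\sqrt3M^2|t^*|/u .
\]
So Assumption~\ref{a:hess} holds. We have $\gamma^2=\E[U^2\varsigma'(\inr{X,t^*})]$, and $\cJ$ acts as $\gamma^2I_p$ on the orthogonal complement of $t^*$. Hence $\gamma^2\,\mathrm{tr}(\cJ^{-1})=p+O(1)$. Corollary~\ref{c:unreg} gives, with exponentially large probability,
\[
(1-\eta)\frac p{2N}\le P(\ell_{\hat t_{K,0}}-\ell_{t^*})\le(1+\eta)\frac p{2N}.
\]
This is the first-order excess risk of maximum likelihood on clean data. It is reached with a number of outliers proportional to $p$.

\subsection{The choice of the number of blocks}

The condition $K\ll D$ cannot simply be dropped. Let $p=1$ and $\lambda=0$, and suppose that each block risk has a unique minimizer. A majority of the blocks strictly prefers the median of these minimizers to any other point. This median is therefore $\hat t_{K,0}$, and it suffers the usual loss of efficiency.

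The condition $|\cO|\ll K$ is necessary, even in high dimension.

\begin{Proposition}\label{p:lower}
In the model of Section~\ref{sec:huber}, let $X$ be standard Gaussian and $\lambda=0$, and fix $\delta$ and the law of $\zeta$. Suppose that $p/N\to0$, $K/p\to0$ and $j/K\to\theta\in(0,1)$. There is a contamination with $|\cO|=j$ such that
\[
|\hat t_{K,0}-t^*|^2\ge\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}-o_P(1)\Big)\frac{\gamma^2p}{\alpha^2N}.
\]
\end{Proposition}

Without outliers, the factor in brackets is replaced by $1+o_P(1)$. For $\theta=3/7$, it exceeds $4.7$. For small $\theta$, the error is multiplied by at least $1+\sqrt\theta$. So the linear dependence on $|\cO|/K$ in the last bound of Theorem~\ref{t:main} is optimal.

\section{Conclusion}

In the settings studied here, the robustness of minmax MOM estimators costs nothing at first order. The estimator recovers the RERM of the uncorrupted sample as soon as the number of blocks is well above the number of outliers and well below the effective dimension. Any description of the RERM that is accurate to $o(r)$ then transfers to minmax MOM.

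Three points are not settled. The Gaussian approximation is an additional hypothesis compared with \cite{CLL}, and for $p\gg N$ we have checked it only for scale mixtures. We do not know whether the equivalence survives when $K$ is proportional to a large effective dimension. Finally, the results concern the exact minmax estimator and give no guarantee for the descent-ascent algorithms used to approximate it.

\section{Proof of Theorem~\ref{t:main}}\label{sec:p1}

We first solve the game under two deterministic conditions. We then bound the probability that these conditions fail.

For $v\in\R^K$, let $\bar v=K^{-1}\sum_kv_k$ and $|v|_K=(K^{-1}\sum_kv_k^2)^{1/2}$. Let $v_+$ and $v_-$ be the positive and negative parts of $v$, and let $\mathbb B$ be the unit ball of $|\cdot|_K$. Let $\mathcal G$ be the grid of the multiples of $q/\lceil1/\eps\rceil$ in $[0,q]$.

\subsection{Deterministic argument}

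The first lemma says that a vector whose lower half carries its share of the norm is nearly constant.

\begin{Lemma}\label{l:half}
Let $v\in\R^K$, and let $I$ index its $i$ smallest coordinates, where $1\le i\le3K/4$. Let $\beta\ge0$ be defined by $\beta^2=i^{-1}\sum_{k\in I}(v_k)_+^2$. Then
\[
0\le|v|_K-\bar v\le16\,(|v|_K-\beta).
\]
\end{Lemma}

\begin{proof}
We may assume $v\ne0$. Let $z=(\max_{k\in I}v_k)_+$ and $d_k=|(v_k)_+^2-z^2|$, so that $d_k\ge((v_k)_+-z)^2$. We have $(v_k)_+^2=z^2-d_k$ on $I$ and $(v_k)_+^2=z^2+d_k$ outside $I$. Hence
\[
|v_+|_K^2-\beta^2=\frac1K\sum_{k\notin I}d_k+\Big(\frac1i-\frac1K\Big)\sum_{k\in I}d_k\ge\frac13|v_+-z\mathbf 1|_K^2 .
\]
Using successively $(x+y)^2\le4(x^2+y^2/3)$, $z\ge0$ and $|\bar v|\le|v|_K$,
\begin{align*}
|v|_K^2-\beta^2&\ge|v_-|_K^2+\tfrac13|v_+-z\mathbf 1|_K^2\ge\tfrac14|v-z\mathbf 1|_K^2\\
&\ge\tfrac14\big(|v|_K^2-(\bar v)_+^2\big)\ge\tfrac18|v|_K\big(|v|_K-\bar v\big).
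\end{align*}
The left-hand side is at most $2|v|_K(|v|_K-\beta)$.
\end{proof}

In the next statement, $Q$, $H_s$ and $\Phi$ are arbitrary objects with the listed properties.

\begin{Proposition}\label{p:det}
Let $\mathcal T\subset\R^p$ be closed and convex. Let $Q,x_1,\dots,x_K:\R^p\to\R$ be convex, with $Q\ge0$ on $\mathcal T$, and let $a:\R^p\to\R^K$ be linear. Let $H_s=\{h\in\mathcal T:Q(h)\le s\}$. Assume that $H=H_q$ is bounded, that $\eps\le\eps_0$, and that:
\begin{itemize}
\item[(i)] for every $s\in\mathcal G$, there is $V(s)\in[0,q/2]$ such that
\[
V(s)\,\mathbb B\subset a(H_s)\subset(V(s)+4\eps q)\,\mathbb B;
\]
\item[(ii)] for every $h\in H$, $|x_k(h)-Q(h)+a_k(h)|\le\eps q$ for all but at most $3\eps K$ indices $k$.
\end{itemize}
Define
\[
\mathcal S(h)=\sup_{h'\in\mathcal T}\Med\big(x(h)-x(h')\big),\qquad \Phi=Q-\bar a,\qquad \phi_0(u)=\max_{s\in\mathcal G}\big(uV(s)-s\big).
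\]
Then $\mathcal S$ has a minimizer on $\mathcal T$. Every minimizer $\hat h$ belongs to $H$ and satisfies
\[
\Phi(\hat h)\le\min_H\Phi+c\eps q,\qquad|\mathcal S(\hat h)-\phi_0(b)+\phi_0(1)|\le c\eps q .
\]
\end{Proposition}

\begin{proof}
By scaling, take $q=1$. All $O(\eps)$ terms have absolute constants. Let
\[
m=\frac{K+1}2,\qquad j=2\lfloor3\eps K\rfloor,\qquad b_+=\sqrt{\frac K{m-j}},\qquad b_-=\sqrt{\frac K{m+j}} .
\]
We have $b=\sqrt{K/m}\in[\sqrt{3/2},\sqrt2]$ and $b_\pm=b+O(\eps)$. For $\eps\le1/72$, we also have $m+j\le3K/4$. For any two points of $H$, the inequality in (ii) holds for both of them outside a set of at most $j$ indices.

For $h\in H$, let $s(h)$ be the smallest element of $\mathcal G$ which is at least $Q(h)$. Then $s(h)\le Q(h)+\eps$ and $|a(h)|_K\le V(s(h))+4\eps$. Therefore
\begin{equation}\label{e:env}
u|a(h)|_K-Q(h)\le\phi_0(u)+9\eps\qquad(h\in H,\ 0\le u\le2).
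\end{equation}
In particular, $\min_H\Phi\ge-\phi_0(1)-9\eps$.

Let $s_1$ and $s_2$ attain the maxima defining $\phi_0(1)$ and $\phi_0(b)$, and set $S_0=\phi_0(b)-\phi_0(1)$. Since $\phi_0(1)\ge V(s_2)-s_2$,
\begin{equation}\label{e:S0}
0\le S_0\le(b-1)V(s_2)<0.21 .
\end{equation}

\emph{Step 1: a predictor that fits all blocks equally.} By (i), there is $h_1\in H_{s_1}$ with $a(h_1)=V(s_1)\mathbf 1$. As $0\in\mathcal G$, we have $\phi_0(1)\ge0$. Thus $\Phi(h_1)\le-\phi_0(1)\le0$ and $Q(h_1)\le s_1\le1/2$.

Let $\psi(h)=\Med(x(h)-x(h_1))$. Then $\mathcal S\ge\psi$ and, since $K$ is odd, $\mathcal S(h_1)=\sup_{\mathcal T}(-\psi)$. Let $h\in H$. By Markov's inequality, fewer than $m-j$ indices satisfy $|a_k(h)|>b_+|a(h)|_K$. By (ii), fewer than $m$ of the numbers $x_k(h)-x_k(h_1)$ are then at distance more than $b_+|a(h)|_K+2\eps$ from $Q(h)-\Phi(h_1)$. So
\begin{equation}\label{e:psi}
\psi(h)\ge Q(h)+\phi_0(1)-b|a(h)|_K-O(\eps)\qquad(h\in H).
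\end{equation}
By \eqref{e:env}, this gives $\psi\ge-S_0-O(\eps)$ on $H$. If $Q(h)=1$, it gives $\psi(h)\ge1-\sqrt2/2-O(\eps)\ge1/4$.

Outside $H$, we use the homogeneity argument of \cite{CLL}. For $h\in\mathcal T\setminus H$, there is $u\in(0,1)$ such that $h''=h_1+u(h-h_1)$ satisfies $Q(h'')=1$. By convexity, $x_k(h)-x_k(h_1)\ge(x_k(h'')-x_k(h_1))/u$ for every $k$. Hence $\psi(h)\ge1/4$.

It follows that $\mathcal S(h_1)\le S_0+O(\eps)<1/4$, whereas $\mathcal S\ge1/4$ outside $H$. The function $\mathcal S$ is lower semicontinuous and $H$ is compact, so minimizers exist. Each minimizer $\hat h$ lies in $H$ and satisfies
\begin{equation}\label{e:up}
\mathcal S(\hat h)\le S_0+O(\eps).
\end{equation}

\emph{Step 2: the opponent attacks the worst fitted blocks.} Let $v=a(\hat h)$, let $I$ index its $m+j$ smallest coordinates, and let $\beta$ be as in Lemma~\ref{l:half}. Then $|v_+\mathbf 1_I|_K=\beta/b_-$ and $|\mathbf 1_I|_K=1/b_-$.

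Let $s\in\mathcal G$ be such that $d=b_-V(s)-\beta\ge0$. The vector $v'=(v_++d\mathbf 1)\mathbf 1_I$ satisfies $|v'|_K\le V(s)$. By (i), $v'=a(h')$ for some $h'\in H_s$. By (ii), at least $m$ indices $k\in I$ satisfy
\[
x_k(\hat h)-x_k(h')\ge Q(\hat h)-v_k-s+v'_k-2\eps\ge Q(\hat h)-s+d-2\eps .
\]
We have proved that
\begin{equation}\label{e:low}
\mathcal S(\hat h)\ge Q(\hat h)-\beta+bV(s)-s-O(\eps)\qquad\text{whenever }b_-V(s)\ge\beta .
\end{equation}

\emph{Step 3: comparison of the two bounds.} It remains to prove that
\[
\Phi(\hat h)\le-\phi_0(1)+O(\eps)\qquad\text{and}\qquad\mathcal S(\hat h)\ge S_0-O(\eps).
\]

Assume first that $b_-V(s_2)\ge\beta$. With $s=s_2$, inequality \eqref{e:low} reads
\[
\mathcal S(\hat h)\ge S_0+\big[Q(\hat h)-|v|_K+\phi_0(1)\big]+\big[|v|_K-\beta\big]-O(\eps).
\]
The first bracket is at least $-9\eps$ by \eqref{e:env}. The second is nonnegative by Lemma~\ref{l:half}. So $\mathcal S(\hat h)\ge S_0-O(\eps)$ and, by \eqref{e:up}, both brackets are $O(\eps)$. Lemma~\ref{l:half} then gives $|v|_K-\bar v=O(\eps)$. Therefore $\Phi(\hat h)=Q(\hat h)-\bar v\le-\phi_0(1)+O(\eps)$.

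Assume now that $b_-V(s_2)<\beta$. As $\beta\le|v|_K$, inequality \eqref{e:S0} gives
\begin{equation}\label{e:case2}
S_0\le(1-1/b)|v|_K+O(\eps).
\end{equation}
Take $s=s(\hat h)$, so that $V(s)\ge|v|_K-4\eps$. If $b_-V(s)<\beta$, then $(b_--1)|v|_K=O(\eps)$, and $b_-\ge\sqrt{4/3}$. Otherwise, \eqref{e:low} gives $\mathcal S(\hat h)\ge(b-1)|v|_K-O(\eps)$. Together with \eqref{e:up} and \eqref{e:case2}, this yields $(b-1)^2|v|_K/b=O(\eps)$.

In both situations $|v|_K=O(\eps)$, and so $S_0=O(\eps)$. Since $\mathcal S\ge0$, we get $\mathcal S(\hat h)\ge S_0-O(\eps)$. Finally, by \eqref{e:psi} and \eqref{e:up},
\[
\Phi(\hat h)+\phi_0(1)\le\psi(\hat h)+O(\eps)\le\mathcal S(\hat h)+O(\eps)=O(\eps).\qedhere
\]
\end{proof}

\subsection{Control of the stochastic event}

We apply Proposition~\ref{p:det} with $\mathcal T=T-t_\lambda$, the function $Q$ of Section~\ref{sec:setting}, and
\[
x_k(h)=\widetilde P_{B_k}(\ell^\lambda_{t_\lambda+h}-\ell^\lambda_{t_\lambda}),\qquad a_k(h)=\inr{G_k,h}/\sqrt n .
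\]
Then $\mathcal S(h)=S(t_\lambda+h)$, and $\Phi$ is the function of Section~\ref{sec:main}. Condition (i) is Dvoretzky's theorem in its Gaussian form.

\begin{Lemma}[Gordon \cite{Gor}, with Gaussian concentration]\label{l:dvo}
Let $V\subset\rho B_2$ be compact and let $\mathbf G$ be a $K\times p$ matrix with i.i.d.\ standard Gaussian entries. With probability at least $1-2e^{-u^2/2}$, every unit vector $z\in\R^K$ satisfies
\[
\Big|\sup_{v\in V}\inr{z,\mathbf Gv}-w(V)\Big|\le\rho(\sqrt K+u).
\]
\end{Lemma}

Apply the lemma to $V=\Gamma^{1/2}H_s$ for each $s\in\mathcal G$, with $\rho=Lr$ and $u=\eps\sqrt D$. We have
\[
\rho(\sqrt K+u)/\sqrt N=q(\sqrt K+u)/\sqrt D\le2\eps q .
\]
The set $a(H_s)$ is convex, compact and contains $0$. Comparing support functions, on an event $\Omega_1$ of probability at least $1-\pi_0$,
\[
(W(s)-2\eps q)_+\,\mathbb B\subset a(H_s)\subset(W(s)+2\eps q)\,\mathbb B\qquad(s\in\mathcal G).
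\]
Since $\Gamma\preceq L^2I_p$, we have $W(s)\le Lw(H)/\sqrt N\le q/2$. So (i) holds with $V(s)=(W(s)-2\eps q)_+$. As $W$ is nondecreasing, $|\phi_0(u)-\phi(u)|\le c\eps q$ for $u\le2$. On $\Omega_1$, we also have
\begin{equation}\label{e:bdry}
\Phi(h)\ge q/4\qquad\text{for all }h\in H\text{ with }Q(h)=q .
\end{equation}
As $\Phi$ is convex and $\Phi(0)=0$, its minimum over $\mathcal T$ is attained in $H$.

We turn to (ii). On a block without outliers, $x_k=Q-a_k+R_k$. At most $\eps K$ blocks contain an outlier. So (ii) holds on $\{Z\le2\eps K\}$, where
\[
Z=\sup_{h\in H}\sum_{k=1}^K\mathbf 1\{|R_k(h)|>\eps q\},\qquad \E Z\le K\Delta/\eps\le\eps K .
\]
Let $Z_k$ be the same supremum without the $k$-th term. Then $0\le Z-Z_k\le1$ and $\sum_k(Z-Z_k)\le Z$. By \cite[Theorem 6.12]{BLM}, such a self-bounding function of independent variables satisfies
\[
\mathbb P(Z\ge\E Z+u)\le\exp\big(-u^2/(2\E Z+2u/3)\big).
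\]
With $u=\eps K$, we get $\mathbb P(Z>2\eps K)\le e^{-3\eps K/8}$. This proves a).

For b), let $\Omega_2=\{\sup_HK^{-1}\sum_k|R_k|\le\eps^2q\}$. By Markov's inequality, $\mathbb P(\Omega_2)\ge1-\Delta/\eps^2$. On $\Omega_1\cap\Omega_2$, we have $Z\le\eps K$, so the conclusions of a) hold.

On this event, the convex function $\Psi(h)=P_N(\ell^\lambda_{t_\lambda+h}-\ell^\lambda_{t_\lambda})$ satisfies $|\Psi-\Phi|\le\eps^2q$ on $H$. By \eqref{e:bdry} and $\Psi(0)=0$, its minimizers over $\mathcal T$ exist and lie in $H$. So $\hat t_{K,\lambda}-t_\lambda$ and $\hat t^{RERM}_\lambda-t_\lambda$ both minimize $\Psi$ and $\Phi$ up to $c\eps q$. As $\Phi-Q$ is linear, Assumption~\ref{a:ber} applied to these two points gives
\[
|\hat t_{K,\lambda}-\hat t^{RERM}_\lambda|^2/(2A)\le2c\eps q .
\]
This completes the proof. \qed

\section{Proofs of Theorems~\ref{t:mix} and~\ref{t:gen}}\label{sec:p2}

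Dividing $\ell$ and $\lambda$ by $L$, we assume that $L=1$. The letter $C$ denotes constants $c(A,L,M)$. We use repeatedly
\begin{equation}\label{e:scales}
r/\sqrt N=q/\sqrt D,\qquad r/\sqrt n=q\sqrt{K/D},\qquad w(H)/\sqrt N\le q/2 .
\end{equation}

For i.i.d.\ processes $F_1,\dots,F_K$ on $H$, write $[F]=\E\sup_HK^{-1}\sum_k|F_k|$. This quantity is subadditive, and $q\Delta=[R]$. Let $(\sigma_i)$ be independent Rademacher variables. Symmetrization and contraction \cite[Chapter 11]{BLM} give
\begin{equation}\label{e:sym1}
[F]\le\sup_{h\in H}\E|F_1(h)|+2\,\E\sup_{h\in H}\frac1K\sum_{k=1}^K\sigma_kF_k(h).
\end{equation}
Suppose that $F_k(h)=(P_{B_k}-P)f(\inr{X,h})$, where the random function $f$ vanishes at $0$ and is $\Lambda$-Lipschitz, and where $f$ and $\Lambda\le4$ are determined by $(X,Y)$. A second symmetrization and a second contraction give
\begin{equation}\label{e:sym2}
[F]\le\frac{4r}{\sqrt n}+4\,\E\sup_{h\in H}\frac1N\sum_{i=1}^N\sigma_i\Lambda_i\inr{X_i,h}.
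\end{equation}

Finally, let
\[
\varrho(u)=\ell(\inr{X,t_\lambda}+u,Y)-\ell(\inr{X,t_\lambda},Y)-\xi u .
\]
This function vanishes at $0$. It is $2$-Lipschitz on $\R$ and $\omega_\tau$-Lipschitz on $[-\tau,\tau]$.

\subsection{Proof of Theorem~\ref{t:mix}}

Let $\tau=\sqrt r$ and $\eta=\max(r^{1/10},K/D)\le1$. Let $\tilde\xi$ be $\xi$ rounded towards zero to a multiple of $\eta$, and let $[u]_\tau$ be the projection of $u$ onto $[-\tau,\tau]$. With $u=\inr{X,h}$,
\begin{gather*}
\ell_{t_\lambda+h}-\ell_{t_\lambda}=\tilde\xi u+f_1(u)+f_2(u),\\
f_1(u)=(\xi-\tilde\xi)u+\varrho([u]_\tau),\qquad f_2(u)=\varrho(u)-\varrho([u]_\tau).
\end{gather*}
The function $f_1$ is Lipschitz with constant $\Lambda=2\eta+2\cdot\mathbf 1\{\omega_\tau>\eta\}$, and $|f_2(u)|\le2(|u|-\tau)_+$. By Assumption~\ref{a:smooth}, $\mathbb P(\omega_\tau>\eta)\le Mr^{2/5}$. Cauchy--Schwarz then gives $\|\Lambda U\|_{L_2}\le C\eta$.

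\emph{Decoupling the design from the multipliers.} The pair $\Theta=(\tilde\xi,\Lambda)$ takes at most $6/\eta$ values. Condition on $U$ and on a value of $\Theta$ of conditional probability $\pi$. The law of $g$ then has density at most $1/\pi$ with respect to the standard Gaussian measure. By Talagrand's transport inequality \cite{Tal}, its squared quadratic Wasserstein distance to that measure is at most $2\log(1/\pi)$.

Use optimal couplings and average over $\Theta$. As the entropy of $\Theta$ is at most $\log(6/\eta)$, we can write $g=g'+g''$, where $g'$ is standard Gaussian and independent of $(U,\Theta)$, and
\[
\E\big[|g''|^2\mid U\big]\le\mu^2:=2\log(6/\eta).
\]
In particular, $\E[U^2|g''|^2]\le\mu^2$. This is done independently for each observation.

\emph{The linear term.} The contribution of $\tilde\xi U\inr{g'',h}$ to $[R]$ is at most
\[
r\,\E\big|(P_{B_1}-P)(\tilde\xi Ug'')\big|\le r\mu/\sqrt n=q\mu\sqrt{K/D}.
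\]
The vector $\tilde\xi Ug'$ is centered. Let $\hat\gamma_k^2=P_{B_k}(\tilde\xi^2U^2)$. Conditioning on the variables $(U_i,\Theta_i)$, we can write
\[
P_{B_k}(\tilde\xi Ug')=-\hat\gamma_kG_k^\circ/\sqrt n,
\]
where $G_k^\circ$ is standard Gaussian and independent of $\hat\gamma_k$. Define $G_k=\gamma G_k^\circ$, and note that $\gamma\le1$.

What remains of the linear term in $R_k$ is $F_k(h)=(\gamma-\hat\gamma_k)\inr{G_k^\circ,h}/\sqrt n$. We have $|\gamma-\|\tilde\xi U\|_{L_2}|\le\eta$ and $\E|\hat\gamma_k^2-\|\tilde\xi U\|_{L_2}^2|\le M^2/\sqrt n$. As $1/n\le D/N\le Cr^2$, it follows that
\[
\|\gamma-\hat\gamma_k\|_{L_2}\le\eta+Mn^{-1/4}\le C\eta .
\]
By \eqref{e:sym1} and \eqref{e:scales}, $[F]\le C\eta\big(r/\sqrt n+2w(H)/\sqrt N\big)\le C\eta q$.

\emph{The term $f_1$.} Write $X_i=U_ig_i'+U_ig_i''$ in \eqref{e:sym2}. Since $g'$ is independent of $\Lambda U$, the contribution of $f_1$ is at most
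\[
\frac{4r}{\sqrt n}+\frac{4\|\Lambda U\|_{L_2}w(H)+16\mu r}{\sqrt N}\le Cq\big(\eta+\mu\sqrt{K/D}\big).
\]

\emph{The term $f_2$.} Its contribution is at most $4\Pi/N$, where
\[
\Pi=\E\sup_{h\in H}\sum_{i=1}^N(|\inr{X_i,h}|-\tau)_+
=\E\sup_{h\in H,\ v\in[-1,1]^N}\Big\{\sum_{i=1}^Nv_iU_i\inr{g_i,h}-\tau\|v\|_1\Big\}.
\]
We use the comparison argument of \cite{Gor}. Condition on $(U_i)$ and let $z=(U_iv_i)_i$. Let $g_0\in\R^p$, $e\in\R^N$ and $e_0\in\R$ be independent standard Gaussian. Consider the two processes
\[
\sum_iz_i\inr{g_i,h}+e_0|z||h|\qquad\text{and}\qquad|z|\inr{g_0,h}+|h|\inr{e,z}.
\]
They have the same variances. The covariance of the first exceeds that of the second by $(|z||z'|-\inr{z,z'})(|h||h'|-\inr{h,h'})\ge0$. By Slepian's inequality, which allows deterministic offsets, and by Jensen's inequality in $e_0$,
\[
\Pi\le\E\sup_{h,v}\big\{|z|\inr{g_0,h}+|h|\inr{e,z}-\tau\|v\|_1\big\}.
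\]
Let $\hat w=\sup_H\inr{g_0,h}\ge0$ and $\hat u=(\sum_iU_i^4)^{1/4}$. Then $|z|\le\hat u\|v\|_1^{1/4}$. Splitting the offset into two halves,
\begin{align*}
\Pi&\le\E\sup_{x\ge0}\big(\hat u\hat wx^{1/4}-\tau x/2\big)+\E\sum_i\big(r|U_ie_i|-\tau/2\big)_+\\
&\le\tau^{-1/3}\,\E(\hat u\hat w)^{4/3}+24NM^4r^4/\tau^3 .
\end{align*}
The Gaussian Poincar\'e inequality gives $\E\hat w^2\le w(H)^2+r^2\le Nq^2$. Also $\E\hat u^4\le NM^4$, and $\hat u$ and $\hat w$ are independent. Hence
\[
\Pi\le CN\big(q^{4/3}\tau^{-1/3}+r^4\tau^{-3}\big)\le CNq\sqrt r .
\]

Summing the contributions, $\Delta\le C(\eta+\mu\sqrt{K/D})$. Since $\mu^2\le2\log(6D/K)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t:gen}}

We use \cite[Theorem 1]{Bonis}: if $V_1,\dots,V_n$ are i.i.d., centered and isotropic in $\R^p$, the quadratic Wasserstein distance between $n^{-1/2}\sum_iV_i$ and a standard Gaussian vector is at most
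\[
14\,p^{1/4}\big\|\E[V_1V_1^\top|V_1|^2]\big\|_{HS}^{1/2}\,n^{-1/2}.
\]
Take $V_1=\Gamma^{-1/2}(\xi X-\E\xi X)$. Its marginals in unit directions have fourth moments at most $C$, so $\E[V_1V_1^\top|V_1|^2]\preceq CpI_p$. The distance above is thus at most $Cp/\sqrt n$.

As $\Gamma\preceq I_p$, we can choose the $G_k$ so that $E_k=\sqrt n(P_{B_k}-P)(\xi X)+G_k$ satisfies $\E|E_k|^2\le Cp^2/n$. We also have $\E\inr{E_k,h}^2\le4|h|^2$. The remainder is
\[
R_k(h)=\inr{E_k,h}/\sqrt n+(P_{B_k}-P)\varrho(\inr{X,h}).
\]
By \eqref{e:sym1}, the first term contributes at most
\[
\frac{2r}{\sqrt n}+\frac{Crp}{\sqrt{nN}}\le Cq\Big(\sqrt{K/D}+\sqrt{Kp^2/(ND)}\Big).
\]

On $H$, we have $|\inr{X,h}|\le r|X|$. So \eqref{e:sym2} applies to the second term with $\Lambda=\omega_{r|X|}\le2$. By Assumption~\ref{a:smooth},
\[
\E[\Lambda^2|X|^2]\le2Mr\,\E|X|^3\le Crp^{3/2}.
\]
The second term therefore contributes at most
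\[
\frac{4r}{\sqrt n}+Cr\sqrt{\frac{rp^{3/2}}N}\le Cq\Big(\sqrt{K/D}+\big(p^3/(ND)\big)^{1/4}\Big).
\]
We conclude with $K\le p$ and $p^3\le ND$. \qed

\section{Proofs of the results of Section~\ref{sec:app}}\label{sec:p3}

\subsection{Proof of Theorem~\ref{t:seq}}

Fix $\eps\le\eps_0$. If $c_0$ is small enough, Theorem~\ref{t:mix} gives $\Delta\le\eps^2$, and Theorem~\ref{t:main} a) applies with $\bar G=\gamma G$. Since $K\le\eps^2D$, its event has probability at least $1-3\eps^{-1}e^{-K/2}-e^{-3\eps K/8}$.

Let $\Phi_1(h)$ be the difference between the values of the objective in \eqref{e:tilde} at $t_\lambda+h$ and at $t_\lambda$. The gradient of the risk vanishes at $t^*$, and $t_\lambda+H\subset t^*+2rB_2$. Taylor's formula thus gives $|\Phi-\Phi_1|\le Cr^3$ on $H$.

For small $r$, inequality \eqref{e:bdry} and the convexity of $\Phi_1$ imply that $\tilde t\in t_\lambda+H$. So $\hat t_{K,\lambda}-t_\lambda$ minimizes $\Phi_1$ up to $c\eps q+Cr^3$. As $\cJ\succeq I_p/M$, we get $|\hat t_{K,\lambda}-\tilde t|^2\le C(\eps+r)r^2$. It remains to choose $\eps$, and then $c_0$, small enough. \qed

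\subsection{Proof of Corollary~\ref{c:unreg}}

Here $t_\lambda=t^*$ and $|Q(h)-\inr{\cJ h,h}/2|\le M|h|^3/6$. So $Q(h)\ge|h|^2/(3M)$ for $|h|\le M^{-2}$. By convexity, Assumption~\ref{a:loc} holds with $A=3M$ and any $r$ between $2AL\sqrt{p/N}$ and $M^{-2}$. Take the smallest value, so that $D=4p$.

In Theorem~\ref{t:seq}, $\tilde t-t^*=\gamma\cJ^{-1}G/\sqrt N$. The excess risk of $\hat t_{K,0}$ is therefore within $C(\eta+r)p/N$ of $\gamma^2|\cJ^{-1/2}G|^2/(2N)$, for $\eta\le1$. After adjusting $\eta$, the first claim follows from the Gaussian concentration of $|\cJ^{-1/2}G|$.

For the second claim, let $\mathcal E'=\gamma^2(\E|\cJ^{-1/2}G|)^2/(2N)$. By the Poincar\'e inequality, $|\mathcal E'-\mathcal E|\le C/N$, and $p\ge3/c_0$. For $s\le q$, the set $H_s$ lies between the two ellipsoids $(1\pm Cr)\sqrt{2s}\,\cJ^{-1/2}B_2$. So $W(s)=2(1+O(r))\sqrt{s\mathcal E'}$.

Since $W(q)\le q/2$, we have $u^2\mathcal E'\le q$ for $u\le2$. Hence $\phi(u)=u^2\mathcal E'+O(rq)$. We conclude with Theorem~\ref{t:main} a) and $b^2-1=(K-1)/(K+1)$. \qed

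\subsection{Proof of Proposition~\ref{p:lower}}

Let $\nu^2=\gamma^2p/(\alpha^2N)$. As in the previous proof, take $r$ to be a constant multiple of $\sqrt{p/N}$. Choose the constant so large that $H$ contains the Euclidean ball $\mathcal B$ of radius $(5+3/\sqrt{1-\theta})\nu$. By Theorem~\ref{t:mix}, $\Delta\to0$.

Let $z_k=G_k/(\alpha\sqrt n)$ and $\bar z=K^{-1}\sum_kz_k$. As $K/p\to0$, Lemma~\ref{l:dvo} with $V=B_2$ gives
\begin{equation}\label{e:gram}
\Big|\sum_ku_kz_k\Big|^2=(1+o_P(1))\,K\nu^2\sum_ku_k^2\qquad\text{uniformly in }u\in\R^K .
\end{equation}

The $z_k$ thus form a nearly regular simplex. The attack turns this simplex around its uncorrupted face. Let $\mathcal A$ be the affine hull of $z_{j+1},\dots,z_K$, and let $z_0$ be its closest point to the origin. By \eqref{e:gram},
\[
|z_0|^2=(1+o_P(1))\frac{\nu^2}{1-\theta},\qquad \mathrm{dist}(\bar z,\mathcal A)^2=(1+o_P(1))\frac{\theta\nu^2}{1-\theta}.
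\]
Let $O$ be an affine isometry that fixes $\mathcal A$ pointwise and sends the component of $\bar z-z_0$ normal to $\mathcal A$ to a positive multiple of $z_0$. Then $|O(0)|\le2|z_0|$ and
\begin{equation}\label{e:far}
|O(\bar z)|\ge|z_0|+\mathrm{dist}(\bar z,\mathcal A)=(1+o_P(1))\,\nu\sqrt{\frac{1+\sqrt\theta}{1-\sqrt\theta}}\ .
\end{equation}

In each block $k\le j$, replace the first observation by $(x,y)$, where $x=n\alpha(O(z_k)-z_k)/\delta$ and $y$ is so large that $y-\inr{x,t}>\delta$ on $t^*+\mathcal B$. The Huber loss of this point is affine on $t^*+\mathcal B$. It adds $-\alpha\inr{O(z_k)-z_k,h}$ to $x_k(h)=\widetilde P_{B_k}(\ell_{t^*+h}-\ell_{t^*})$.

The deleted inputs form a $j\times p$ Gaussian matrix, of operator norm $O_P(\sqrt p)$. Their total contribution to $K^{-1}\sum_k|x_k(h)|$ is $O_P(\nu\sqrt{Kp}/N)=o_P(\nu^2)$, uniformly on $\mathcal B$. Since $\Delta\to0$ and $Q(h)=\alpha|h|^2/2+O(\nu^3)$ on $\mathcal B$,
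\[
\sup_{h\in\mathcal B}\frac1K\sum_{k=1}^K\Big|x_k(h)-\frac\alpha2\big(|h-O(z_k)|^2-|O(z_k)|^2\big)\Big|=o_P(\nu^2).
\]

With probability tending to one, $O$ maps $5\nu B_2$ into $\mathcal B$. Up to additive constants, which do not affect the game, the convex functions $x_k\circ O$ are therefore approximated on $5\nu B_2$, in the same sense, by $h\mapsto\alpha|h|^2/2-\alpha\inr{z_k,h}$. Apply Proposition~\ref{p:det} to them, with
\[
Q(h)=\alpha|h|^2/2,\qquad q=25\alpha\nu^2/2,\qquad a_k(h)=\alpha\inr{z_k,h},
\]
and with $\eps\to0$ slowly enough. Condition (ii) follows from the previous display and Markov's inequality over $k$. Condition (i) follows from \eqref{e:gram}, with $V(q)=(2/5+o_P(1))q$.

Here $\Phi(h)-\min\Phi=\alpha|h-\bar z|^2/2$. Hence $\hat t_{K,0}-t^*=O(\bar z)+o_P(\nu)$, where $O(\bar z)$ is the image of $\bar z$ under the isometry. Inequality \eqref{e:far} concludes the proof. \qed

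\end{document}
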